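# Insuring Forecasts Without a Deficit: The Optimal Price of Exactness and Solvency

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster can protect decision makers from its own errors by accepting their bets. Zhao and Ermon (2021) showed that its average payment can be driven to zero at rate $(\log T/T)^{1/4}$, even when the bettors are adversarial. We give a deterministic post-processor whose cumulative payment stays in $[-D,0]$ at every step. It converges at the optimal rate $1/T$ and never runs a deficit. Its excess squared error over the base forecasts is $(1+o(1))\big(\frac{\pi^2T}{16D^2}+\frac14\log T\big)$, and both constants are optimal. Constant-step gradient descent, the known route to the $1/T$ rate, pays order $T/D$ and permits deficits. We also keep the forecaster solvent on each of $N$ overlapping groups of agents, and determine the minimax cost of doing so.

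## 1 Introduction

People who act on a probability forecast rarely have a way to check it. Suppose an airline puts the chance of a delay at 20%, and Dana loses \$500 if her flight is late. The airline's overall record says little about this one flight. Zhao and Ermon (2021) proposed that the airline back its forecast with a bet: Dana pays \$100 and receives \$500 if there is a delay. Her loss is then \$100, whether or not the forecast was right.

The mechanism works only if the airline can afford it against customers who may know more than it does. The main theorem of Zhao and Ermon bounds the net payment after $T$ bets by $O(T^{3/4}\log^{1/4}T)$ in absolute value. This leaves three concerns. The airline may need a large reserve. Correcting its balance faster may distort its forecasts. Finally, a balanced total can hide large transfers from one group of customers to another.

We resolve all three with one pricing rule. The table compares the results for a single account. Regret is the excess squared error over the base forecasts, defined in Section 3.

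| Method | Cumulative payment | Regret |
|---|---|---|
| Zhao and Ermon (2021) | $\pm O(T^{3/4}\log^{1/4}T)$ | $O(\sqrt{T\log T})$ |
| Constant-step gradient descent (Angelopoulos et al., 2025; see Section 3.2) | in $[-D,D]$ | order $T/D$ |
| **Theorem 1** | in $[-D,0]$ | $(1+o(1))\big(\frac{\pi^2T}{16D^2}+\frac14\log T\big)$, optimal |

For $N$ overlapping groups, Theorem 2 determines the cost of never losing more than a reserve $B\ge0$ on any group. The result is tight up to constants for $B\lesssim\sqrt T$, and has exact leading constants in the two main regimes. Theorem 3 shows that exactness on every group, with no deficit on any, has optimal rate $\tilde\Theta(\sqrt{N/T})$ when $10\log T\le N\le T$.

## 2 Background

### 2.1 Decision Making with Bets

We measure money in units of the largest permitted stake. Logarithms are natural.

**Protocol (Zhao and Ermon, 2021).** For $t=1,\dots,T$:

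1. Nature shows features $x_t$ and privately picks $\mu_t^*\in[0,1]$. An arbitrary base algorithm suggests $(\hat\mu_t,\hat c_t)$, with $\hat c_t\ge0$ and $\hat\mu_t\pm\hat c_t\in[0,1]$.
2. The forecaster announces $(\mu_t,c_t)$ with $\mu_t\pm c_t\in[0,1]$.
3. After seeing the forecast, an agent picks a stake $b_t\in[-1,1]$.
4. The outcome $y_t\sim\mathrm{Bernoulli}(\mu_t^*)$ is drawn, and the forecaster pays the agent $b_t(y_t-\mu_t)-|b_t|c_t$.

An agent whose loss is $l(y)$ can stake $l(1)-l(0)$. Her net loss is then $\mathbb E_{Y\sim\mu_t}l(Y)+|b_t|c_t$ under either outcome.

Let $L_T$ be the sum of the first $T$ payments. We call the forecasts *exact* if $L_T/T\to0$. Zhao and Ermon prove $(L_T/T)^2=O(\sqrt{\log T/T})$. Their theorem is written with the opposite sign for $b_t$, which makes no difference. All our upper bounds, except the one stated in expectation, hold for every sequence of outcomes and stakes.

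### 2.2 Forecasts as Prices

We can regard the forecaster as selling two tickets. One pays $y_t$ and costs $p_t^+=\mu_t+c_t$. The other pays $1-y_t$ and costs $p_t^-=1-\mu_t+c_t$. Any two prices in $[0,1]$ define a forecast through

$$\mu_t=\tfrac12(1+p_t^+-p_t^-),\qquad c_t=\tfrac12(p_t^++p_t^--1).\tag{1}$$

The agent buys $|b_t|$ units of the first ticket if $b_t\ge0$, and of the second otherwise. Write $z_t\in\{0,1\}$, $p_t$ and $\hat p_t$ for the payout, price and base price of the ticket she buys. Then

$$L_T=\sum_{t\le T}|b_t|(z_t-p_t).$$

## 3 What the Forecaster Should Guarantee

### 3.1 Desiderata

**Desideratum 1 (solvency).** $L_t\le0$ at all times, or $L_t\le B$ for a given reserve $B$.

**Desideratum 2 (exactness).** The profit $-L_t$ stays small.

**Desideratum 3 (accuracy).** The following *regret* is small:

$$R_T=\sum_{t\le T}|b_t|\big[(p_t-z_t)^2-(\hat p_t-z_t)^2\big].$$

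This is the loss that Zhao and Ermon's post-processor minimizes, measured against leaving the base forecast alone. Let $p_t^*\in\{\mu_t^*,1-\mu_t^*\}$ be the true value of the purchased ticket. Then

$$\mathbb ER_T=\mathbb E\sum_{t\le T}|b_t|\big[(p_t-p_t^*)^2-(\hat p_t-p_t^*)^2\big],\tag{2}$$

so regret measures the mispricing that post-processing adds.

Zhao and Ermon's algorithm can output $c_t<0$, which acts as a discount. No exact algorithm can avoid this.

**Proposition 1.** For every possibly randomized forecaster with $c_t\ge0$, there are fixed sequences $\mu_t^*,b_t$ on which $\limsup L_T/T\le-1/2$ almost surely.

Accordingly, our exactness results (Theorems 1 and 3) allow negative $c_t$. Our solvency result (Theorem 2) always has $c_t\ge0$.

### 3.2 The Cost of Gradient Descent

The rate $1/T$ by itself follows from the constant-step updates of Gibbs and Candès (2021) and Angelopoulos et al. (2025). Ignore the range restriction on prices, fix $D\ge1$, and set $\mu_t=\hat\mu_t$ and $c_t=\hat c_t+L_{t-1}/D$. Then

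$$L_t=(1-|b_t|/D)L_{t-1}+|b_t|(z_t-\hat p_t),$$

so $|L_t|\le D$ by induction.

To see the cost, consider the **coin instance**: $\hat\mu_t=\mu_t^*=\frac12$, $\hat c_t=0$ and $b_t=1$. Put $\lambda_t=p_t-\frac12$ and $\xi_t=y_t-\frac12$. For every forecaster,

$$L_t-L_{t-1}=\xi_t-\lambda_t,\qquad \mathbb ER_T=\mathbb E\sum_{t\le T}\lambda_t^2.\tag{3}$$

Gradient descent has $\lambda_{t+1}=(1-1/D)\lambda_t+\xi_t/D$, so $\mathbb E\lambda_t^2\to1/(8D-4)$. It pays order $1/D$ per round even though the base forecast is perfect. We will reduce this to order $1/D^2$.

## 4 Forecaster Strategy

### 4.1 Pricing with a Barrier

We give the forecaster a concave utility for its balance that becomes steep near the edges of the permitted range. The markup on a ticket is a quarter of the utility difference between the two outcomes of a unit bet.

**Definition 1.** Let $I=[a,a']$ with $a'\ge a+1$, or let $I=[a,\infty)$ and $a'=\infty$. Let $F:I\to\mathbb R$ be continuous and concave, and write $s(x)=F(x+1)-F(x)$. For $\rho\ge0$, we call $F$ a *$\rho$-barrier* if:

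- **(B1)** $s(a)\ge4$, and $s(a'-1)\le-4$ when $a'$ is finite.
- **(B2)** $F(x+u)-F(x)-u\,s(x)\le\rho+s(x)^2/8$ whenever $[x,x+1]\subset I$ and $u\in[0,1]$.

In the algorithm, $I$ is the set of permitted changes to the balance.

> **Algorithm 1: Barrier Pricing**
>
> Input: a barrier $F$ on an interval $I\ni0$, and a continuous target $q:[0,1]\to[0,1]$.
>
> 1. Set $p_{\rm lo}=\max\{0,a+1\}$ and $p_{\rm hi}=\min\{1,a'\}$.
> 2. On $[p_{\rm lo},p_{\rm hi}]$, define $g(p)=4(p-q(p))-s(p-1)$.
> 3. If $g(p_{\rm lo})>0$, return $p_{\rm lo}$. Otherwise, if $g(p_{\rm hi})<0$, return $p_{\rm hi}$. Otherwise, return a zero of $g$.

In each round we run Algorithm 1 once for each ticket and announce the forecast (1). Except in Theorem 3, the target is the constant $q\equiv\hat p_t^\pm$.

**Lemma 1.** Let $p$ be the price returned for a $\rho$-barrier $F$. For all $\beta\in[0,1]$ and $z\in\{0,1\}$, we have $\beta(p-z)\in I$ and

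$$2\beta\big[(p-z)^2-(q(p)-z)^2\big]\le F(\beta(p-z))-F(0)+\rho.$$

Thus the balance stays in range, and any regret beyond $\rho/2$ is matched by a gain in utility. The inequality holds for every stake, so the agent gains nothing by moving last.

### 4.2 Exactness Without a Deficit

Let $\mathcal R(T,D)$ be the infimum of worst-case expected regret over forecasters that almost surely keep $-D\le L_t\le0$ for all $t\le T$. These forecasters may randomize and may know $T$.

**Theorem 1.**

(a) For any $2\le D_1\le D_2\le\cdots$, a deterministic forecaster guarantees, for every $T$,

$$-D_T\le L_T\le0,\qquad R_T\le\frac{\pi^2}{16}\sum_{t\le T}\Big(\frac1{D_t^2}+\frac2{D_t^4}\Big)+\frac12\log D_T+3.$$

(b) As $\min\{T,D\}\to\infty$,

$$\mathcal R(T,D)=(1+o(1))\Big(\frac{\pi^2T}{16D^2}+\frac14\log T\Big).$$

The proof is in Appendix A. Three choices of $D_t$ illustrate the result. None needs the horizon, and none ever has a deficit.

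- $D_t=2$ gives $(L_T/T)^2\le4/T^2$. This order is optimal, because the two possible payments on a unit bet differ by 1.
- $D_t=2t^{1/4}$ gives $|L_T|\le2T^{1/4}$ with regret $O(\sqrt T)$. Gradient descent needs $D$ of order $\sqrt T$ for this regret.
- $D_t=\sqrt{(t+3)\log(t+3)}$ gives $(L_T/T)^2=O(\log T/T)$, the square of Zhao and Ermon's bound. The regret is at most $(\frac14+o(1))\log T$.

**Special Case: One-Sided Stakes.** If every $b_t\ge0$, as in delay insurance, only the first ticket is sold. Announcing $\mu_t=p_t^+$ and $c_t=0$ then preserves all our bounds on payments and regret. The lower bounds in our theorems use $b_t=1$, so they also still apply.

### 4.3 Solvency on Every Group

Suppose $x_t$ specifies the set $J_t\subset\{1,\dots,N\}$ of groups to which the agent belongs. The groups may overlap and may be chosen adversarially. Let $L_t^j$ be the total paid to members of group $j$ through round $t$.

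A forecaster is *$B$-solvent* if $L_t^j\le B$ almost surely for all $j$ and all $t\le T$. Let $\mathcal R(T,N,B)$ be the minimax expected regret of such forecasters. Throughout, $\epsilon=1/100$.

**Theorem 2.** Let $B\ge0$ and $\nu=N(B+1)^2/T$.

(a) For each $\gamma\in(0,1]$, there is a deterministic $B$-solvent forecaster whose intervals contain the base intervals and which satisfies, for all $t\le T$,

$$R_t\le C_\gamma:=\bigg(\frac{\gamma\sqrt T}{8}+\sqrt{\frac N2\log\frac1{1-e^{-\gamma(B+\epsilon)}}}\bigg)^2.$$

(b) With a suitable $\gamma$, this forecaster attains the minimax value in both of the following regimes:

$$\mathcal R(T,N,B)=(1+o(1))\cdot\begin{cases}\dfrac N4\log\dfrac1\nu&\text{if }\nu\to0,\\[2mm] \dfrac{T\log^2\nu}{64B^2}&\text{if }\nu\to\infty,\ \log\nu=o(B),\ B=o(\sqrt T).\end{cases}$$

(c) There is an absolute constant $c_0>0$ such that, whenever $(B+1)^2\le c_0T$,

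$$\mathcal R(T,N,B)=\begin{cases}\Theta\big(N\log(2/\nu)\big)&\text{if }\nu\le1,\\ \Theta\big(T\min\{1,\log^2(2\nu)/(B+1)^2\}\big)&\text{if }\nu\ge1.\end{cases}$$

The proof is in Appendix B. With no reserve at all, the forecaster can avoid a deficit on any $o(T)$ groups at vanishing average regret. With polynomially many groups, a reserve of $\omega(\log T)$ suffices.

The intervals are also narrow.

**Corollary 1.** There is a deterministic forecaster that does not know $T$, is $0$-solvent, has $c_t\ge0$, and satisfies $R_T\le\frac N2\log(1+100T)$ for all $T$. If moreover $\hat c_t=0$ and $\hat\mu_t\in[\delta,1-\delta]$ for all $t$, with $\delta>0$, then

$$\mathbb E\sum_{t\le T}|b_t|c_t^2\le\frac{16}{\delta^2}\Big(4\,\mathbb E\sum_{t\le T}|b_t|(\hat\mu_t-\mu_t^*)^2+N\log(1+100T)\Big).$$

An oracle that knew $\mu_t^*$ would need half-width $|\hat\mu_t-\mu_t^*|$ around $\hat\mu_t$ to be individually calibrated. Our forecaster matches this in stake-weighted mean square, up to a factor depending only on $\delta$ and a logarithmic term per group.

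Finally, we can add exactness on every group.

**Theorem 3.** Let $N\le T$.

(a) A deterministic forecaster has $R_T=O(N\log(2T/N))$ and, for all $j$ and $t\le T$,

$$-O\big(\sqrt{NT\log(2T/N)}\big)\le L_t^j\le0.$$

(b) If $T$ is large and $N\ge10\log T$, every $0$-solvent forecaster can be forced to have $\mathbb EL_T^j\le-\Omega(\sqrt{NT}/\log T)$ for some $j$.

Lemma 1, Proposition 1, Corollary 1 and Theorem 3 are proved in Appendix C.

## 5 Related Work

**Online debiasing.** Constant-step updates give $O(1/T)$ average error in conformal prediction (Gibbs and Candès, 2021) and in mean debiasing (Angelopoulos et al., 2025). Lee et al. (2026) relate the underlying notion, gradient equilibrium, to Blackwell approachability. This line gives the strongest earlier improvement on Zhao and Ermon's rate that we know of. Section 3.2 shows its cost.

**Recalibration and groups.** Hu et al. (2026) give optimal rates for recalibrating a base predictor with small excess loss. Their target is expected calibration error, whereas ours is a hard constraint at every step. Online multiaccuracy methods (Gupta et al., 2022; Noarov et al., 2025) control groupwise bias at the scale $\tilde O(\sqrt{T\log N})$, with either sign.

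**Bookmaking.** Chen and Pennock (2007) derive bounded-loss market prices from a utility function. Bhatt et al. (2025) and Tal and Sabag (2025) solve adversarial bookmaking games. In those models all bets settle on one final outcome.

**Brownian pursuit.** The closest mathematical precedent is the problem of following a Wiener process with minimal energy, either inside a strip (Lifshits and Setterqvist, 2015) or from one side (Lifshits and Nikitin, 2023). Our sine and logarithmic barriers are modeled on these problems, and the two constants in Theorem 1 are the counterparts of their adaptive constants. Those results concern one continuous process with a known law.

**Other borrowed tools.** Choosing a forecast that equalizes a potential across outcomes is the idea of defensive forecasting (Vovk et al., 2005). The exponential barrier is suggested by Lundberg's ruin bound. Theorem 3(a) uses the aggregating algorithm (Vovk, 2001) with experts that react to the forecast (Chernov et al., 2010). Theorem 3(b) adapts the orthogonal-vector adversary from balancing games (Spencer, 1977).

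**Our contribution.** We show that the Brownian constants are attainable on every sequence, with discrete outcomes, arbitrary base forecasts, and stakes chosen after the prices. We then extend solvency to overlapping groups and prove matching lower bounds.

## 6 Conclusion

A forecaster can insure its users without ever running a deficit, overall or on any designated group. We determined how much accuracy this costs. The logarithmic gap in Theorem 3 remains open, as does the case of more than two outcomes.

## References

- Angelopoulos, A., Jordan, M., and Tibshirani, R. (2025). Gradient equilibrium in online learning: theory and applications. arXiv:2501.08330.
- Bhatt, A., Ordentlich, O., and Sabag, O. (2025). Optimal online bookmaking for binary games. arXiv:2501.06923.
- Chen, Y. and Pennock, D. (2007). A utility framework for bounded-loss market makers. *UAI*.
- Chernov, A., Kalnishkan, Y., Zhdanov, F., and Vovk, V. (2010). Supermartingales in prediction with expert advice. *Theoretical Computer Science*.
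- Gibbs, I. and Candès, E. (2021). Adaptive conformal inference under distribution shift. *NeurIPS*.
- Gupta, V., Jung, C., Noarov, G., Pai, M., and Roth, A. (2022). Online multivalid learning. *ITCS*.
- Hu, L., Tian, K., and Yang, C. (2026). Optimal recalibration of an online predictor. arXiv:2607.19689.
- Lee, B., Haghtalab, N., Jordan, M., and Tibshirani, R. (2026). Blackwell approachability and gradient equilibrium are equivalent. arXiv:2606.27315.
- Lifshits, M. and Nikitin, S. (2023). Energy saving approximation of Wiener process under unilateral constraints. arXiv:2306.13305.
- Lifshits, M. and Setterqvist, E. (2015). Energy of taut strings accompanying Wiener process. *Stochastic Processes and their Applications*. arXiv:1405.1651.
- Noarov, G., Ramalingam, R., Roth, A., and Xie, S. (2025). High-dimensional prediction for sequential decision making. *ICML*.
- Spencer, J. (1977). Balancing games. *Journal of Combinatorial Theory, Series B*.
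- Tal, H. and Sabag, O. (2025). Optimal online bookmaking for any number of outcomes. arXiv:2506.16253.
- Vovk, V. (2001). Competitive on-line statistics. *International Statistical Review*.
- Vovk, V., Takemura, A., and Shafer, G. (2005). Defensive forecasting. *AISTATS*.
- Zhao, S. and Ermon, S. (2021). Right decisions from wrong predictions: a mechanism design alternative to individual calibration. *AISTATS*. arXiv:2011.07476.

## Appendix A: Proof of Theorem 1

We state three lemmas, derive the theorem from them, and then prove them. We use Hoeffding's lemma in the form

$$\log(1-r+re^s)\le rs+s^2/8\qquad(r\in[0,1],\ s\in\mathbb R).\tag{4}$$

**Lemma 2.** For $D\ge2$, let $\theta=\pi/(D+2\epsilon)$, $\kappa=1+\theta^2/16$, and

$$f(w)=\log\frac{\sin(\theta(w+\epsilon))}{\sin(\theta\epsilon)}.$$

Then $\kappa f$ is a $(\kappa^2\theta^2/8)$-barrier on $[0,D]$.

The next two lemmas concern any forecaster on the coin instance, with balance $W_t=W_{t-1}+\lambda_t-\xi_t$.

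**Lemma 3.** Let $H>0$, $K\ge1$, $\theta=\pi/(H+2K)$ and $\psi(w)=\log\sin(\theta(w+K))$. Let $\tau$ be a bounded stopping time, and suppose that $W_t\in[0,H]$ almost surely for $0\le t\le\tau$. Then

$$(2+O(K^{-2}))\,\mathbb E\sum_{t\le\tau}\lambda_t^2\ge\mathbb E\Big[\psi(W_\tau)-\psi(W_0)+\frac\tau2\sin^2\frac\theta2\Big].$$

**Lemma 4.** Suppose that $W_0=B$ and that $W_t\ge0$ almost surely for $t\le n$. As $Q=n/(B+1)^2\to\infty$,

$$\mathbb E\sum_{t\le n}\lambda_t^2\ge(\tfrac14-o(1))\log Q.$$

**Proof of Theorem 1(a).** Let $W_t=-L_t$, and let $\theta_t,\kappa_t,f_t$ be given by Lemma 2 for $D_t$. In round $t$, use $F(u)=\kappa_tf_t(W_{t-1}+u)$ on $I=[-W_{t-1},D_t-W_{t-1}]$. By Lemma 1 and induction, $W_t\in[0,D_t]$. Summing Lemma 1 and using $f_1(0)=0$ gives

$$2R_T\le\sum_{t\le T}\frac{\kappa_t^2\theta_t^2}8+\kappa_Tf_T(W_T)+\sum_{t<T}\big[\kappa_tf_t(W_t)-\kappa_{t+1}f_{t+1}(W_t)\big].$$

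Since $x\cot x$ decreases on $(0,\pi)$, the value $f(w)$ is nonincreasing in $\theta$. Hence $f_{t+1}\ge f_t$ on $[0,D_t]$. Also $f_t\le A(\theta_t)$, where $A(\theta)=\log\frac{\pi}{2\epsilon\theta}$ is positive and decreasing on $(0,\pi/2]$. The terms after the first sum therefore total at most

$$A(\theta_T)+(\kappa_T-1)A(\theta_T)+\sum_{t<T}(\kappa_t-\kappa_{t+1})A(\theta_t)\le A(\theta_T)+\int_0^{\pi/2}\frac\theta8A(\theta)\,d\theta.$$

The integral equals $\frac{\pi^2}{64}(\log100+\frac12)<1$, and $A(\theta_T)=\log(50D_T+1)\le\log D_T+4$. Finally, $\theta_t\le\pi/D_t$ and $\kappa_t^2\le1+2/D_t^2$. Dividing by 2 gives the claim. ∎

**Proof of Theorem 1(b).** For the upper bound, apply (a) with the constant sequence $D_t=\min\{D,\sqrt T\}$. This gives

$$R_T\le\frac{\pi^2T}{16D^2}\Big(1+\frac2{D^2}\Big)+\frac14\log T+4.$$

For the lower bound, use the coin instance and fix $\delta\in(0,1)$. By Lemma 4 with $B=0$, the first $\lceil\delta T\rceil$ rounds contribute at least $(\frac14-o(1))\log T$ to (3).

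Apply Lemma 3 to the remaining rounds with $H=D$ and $K=\delta D$. On $[0,D]$, $|\psi|$ is bounded by a constant depending only on $\delta$. These rounds therefore contribute at least

$$(1-o(1))\frac{1-\delta}{(1+2\delta)^2}\cdot\frac{\pi^2T}{16D^2}-O_\delta(1).$$

Add the two contributions, absorb $O_\delta(1)$ into $o(\log T)$, and let $\delta\to0$. ∎

**Proof of Lemma 2.** The function $f$ is concave and symmetric about $D/2$. Since $\theta(1+\epsilon)\le\pi/2$,

$$f(1)-f(0)\ge\log\frac{2(1+\epsilon)}{\pi\epsilon}>4.$$

This gives (B1).

For (B2), let $h=e^f$, $s=f(x+1)-f(x)$ and $v=u-\frac12$. The addition formulas give

$$h(x+u)=\frac{\sin(\theta(1-u))h(x)+\sin(\theta u)h(x+1)}{\sin\theta}=\frac{\cos\theta v}{\cos(\theta/2)}\big[(1-r)h(x)+rh(x+1)\big],$$

where $r=\frac12+\frac{\tan\theta v}{2\tan(\theta/2)}\in[0,1]$. Convexity of the tangent gives $\theta|v|\le\tan(\theta|v|)\le2|v|\tan(\theta/2)$. Therefore

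$$|r-u|\le|v|\big(1-\tfrac\theta2\cot\tfrac\theta2\big)\le|v|\big(1-\cos\tfrac\theta2\big)\le|v|\theta^2/8.$$

Apply (4) and $\log\cos\theta v\le-\theta^2v^2/2$, and then maximize over $|v|$:

$$f(x+u)-f(x)-us\le\log\sec\frac\theta2-\frac{\theta^2v^2}2+\frac{\theta^2|vs|}8+\frac{s^2}8\le\log\sec\frac\theta2+\frac{\kappa s^2}8.$$

Integrating $\tan x\le x+x^3/2$, which holds on $[0,\pi/4]$, gives $\log\sec(\theta/2)\le\kappa\theta^2/8$. Multiplying the display by $\kappa$ proves (B2). ∎

**Proof of Lemma 3.** Condition on the past and the current price in a round $t\le\tau$. Write $w=W_{t-1}$, $\lambda=\lambda_t$, $x=w+\lambda$, $\varphi=\theta(x+K)$ and $\sigma=\sin(\theta/2)$. Both possible next balances $x\pm\frac12$ lie in $[0,H]$. The identity $\sin(\varphi+\frac\theta2)\sin(\varphi-\frac\theta2)=\sin^2\varphi-\sigma^2$ gives

$$\tfrac12\big[\psi(x+\tfrac12)+\psi(x-\tfrac12)\big]\le\psi(x)-\frac{\sigma^2}2(1+\cot^2\varphi).$$

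On $[0,H]$ we have $|\psi''|\le\theta^2/\sin^2(\theta K)\le\pi^2/(4K^2)$. By Taylor's theorem at $x$,

$$\psi(x)-\psi(w)\le\lambda\theta\cot\varphi+\frac{\pi^2\lambda^2}{8K^2}.$$

Add these inequalities and maximize over $\cot\varphi$. The conditional expected increase of $\psi$ is at most

$$\Big(\frac{\theta^2}{2\sigma^2}+\frac{\pi^2}{8K^2}\Big)\lambda^2-\frac{\sigma^2}2.$$

Because $\theta\le\pi/(2K)$, the coefficient of $\lambda^2$ is $2+O(K^{-2})$. Sum over $t\le\tau$ and take expectations. ∎

**Proof of Lemma 4.** Set $K=(B+1)\log Q$, $U=(B+1)\sqrt Q/\log Q$ and $H=2U$. Let $\tau$ be the first time that $W_t\ge U$, capped at $n$. Each step has size at most 1, so Lemma 3 applies for large $Q$. We bound its bracket on every path.

If $W_\tau\ge U$, then $\psi(W_\tau)\ge\log\cos\theta=-o(1)$, while

$$\psi(B)\le\log(2\theta K)\le\log(\pi K/U)=-(\tfrac12-o(1))\log Q.$$

Otherwise $\tau=n$. In that case $\frac n2\sin^2(\theta/2)=\Theta(\log^2Q)$, and $\psi(W_\tau)\ge\psi(0)\ge\psi(B)-\log2$.

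In both cases the bracket is at least $(\frac12-o(1))\log Q$. Divide by $2+o(1)$. ∎

## Appendix B: Proof of Theorem 2

Raising a price helps all of the agent's groups at once. This lets us add their barriers without paying $\rho$ once per group.

**Lemma 5.** Let $J$ be a finite nonempty set, and let $W^j\ge0$ for $j\in J$. On $[-\min_jW^j,\infty)$, define

$$F(u)=\kappa\sum_{j\in J}\log h(W^j+u).$$

(i) If $h(w)=1-e^{-\gamma(w+\epsilon)}$ with $0<\gamma\le1$, and $\kappa>1$, then $F$ is a $\rho$-barrier with $\rho=\frac{\kappa\gamma^2}{32(\kappa-1)}$.

(ii) If $h(w)=w+\epsilon$ and $\kappa=1$, then $F$ is a $0$-barrier.

**Lemma 6.** In the second regime of Theorem 2(b),

$$\mathcal R(T,N,B)\ge(1-o(1))\frac{T\log^2\nu}{64B^2}.$$

**Proof of Theorem 2(a).** Let $W_t^j=B-L_t^j$. If $J_t$ is empty, post the base prices. Otherwise use Lemma 5(i) with the current balances of the groups in $J_t$. Lemma 1 keeps every balance nonnegative. Summing that lemma and using $h\le1$ gives

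$$R_t\le\frac\kappa{\kappa-1}X+\kappa Y,\qquad X=\frac{\gamma^2T}{64},\quad Y=\frac N2\log\frac1{h(B)}.$$

The choice $\kappa=1+\sqrt{X/Y}$ gives $C_\gamma$.

It remains to check containment. Here $s>0$. By the proof of Lemma 1, the first branch of Algorithm 1 can only return $p=0$. But $g(0)<0$, so this branch never occurs. Thus each posted price satisfies

$$p=\min\{1,\hat p+s(p-1)/4\}\ge\hat p.\tag{5}$$

Raising both ticket prices enlarges the interval. ∎

**Proof of Theorem 2(b) and (c).** *Upper bounds.* If $\nu\le1$, take $\gamma=\sqrt{N/T}$. Since $1/(1-e^{-x})\le1+1/x$,

$$X=N/64,\qquad Y\le\tfrac N2\log(1+100/\sqrt\nu).$$

If $\nu>1$, take $\gamma=\log(1+\nu)/(B+\epsilon)$, provided this is at most 1. Then $B+\epsilon\ge\log2$, and

$$X=\frac{T\log^2(1+\nu)}{64(B+\epsilon)^2},\qquad Y=\frac N2\log\Big(1+\frac1\nu\Big)\le\frac{T}{2(B+1)^2}.$$

If this $\gamma$ exceeds 1, then $\log(2\nu)/(B+1)\ge\epsilon$, so the claimed order is $T$. Always announcing $[0,1]$ achieves it. These estimates give all the upper bounds.

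*Lower bounds in (b).* For $\nu\to0$, take the groups to be $N$ disjoint blocks of $\lfloor T/N\rfloor$ consecutive rounds of the coin instance. Apply Lemma 4 to each block, with $Q\sim1/\nu$. The other regime is Lemma 6.

*Lower bounds in (c).* Part (b) holds along every sequence of parameters in its regimes. Hence there are positive absolute constants $\nu_0<\frac12$, $\nu_1>2$, $\eta$ and $c_0\le\nu_0/2$ such that, for $(B+1)^2\le c_0T$:

- $\mathcal R\ge\frac N5\log(1/\nu)$ if $\nu\le\nu_0$;
- $\mathcal R\ge T\log^2\nu/(100B^2)$ if $\nu_1\le\nu\le e^{\eta B}$.

Discarding a group cannot increase $\mathcal R$, and it lowers $\nu$ by at most $c_0$. If $\nu>\nu_0$, discard groups until $\nu\in[\nu_0/2,\nu_0]$. The first bound then gives $\Omega(T/(B+1)^2)$. This is the claimed order whenever $\nu$ or $B$ is at most a constant.

If both exceed a large constant, instead discard only as many groups as are needed to make $\nu\le e^{\eta B}$. The second bound then gives the claim. ∎

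**Proof of Lemma 5.** In both cases $\log h$ is increasing and concave. The ratio $h(1)/h(0)$ is at least $(1-e^{-1})/\epsilon>e^4$ in (i), and equals $101$ in (ii). So the group with the smallest balance already supplies (B1).

For (B2) in case (i), define $r\in[0,1]$ by $e^{-\gamma u}=1-r+re^{-\gamma}$. Then $h(w+u)=(1-r)h(w)+rh(w+1)$ for all $w$. Inequality (4) with $s=-\gamma$ gives $r-u\le\gamma/8$.

Put $s_j=\log h(W^j+x+1)-\log h(W^j+x)\ge0$ and $S=\sum_js_j$, so that $s(x)=\kappa S$. Applying (4) to each group gives

$$F(x+u)-F(x)-u\kappa S\le\frac\kappa8\sum_j(\gamma s_j+s_j^2)\le\frac\kappa8(\gamma S+S^2)\le\frac{(\kappa S)^2}8+\frac{\kappa\gamma^2}{32(\kappa-1)}.$$

In case (ii), the interpolation identity holds with $r=u$, and the same argument gives the bound $S^2/8$. ∎

**Proof of Lemma 6.** We use random groups on the coin instance. Some groups will be unusually lucky. Together they cover the rounds so evenly that the forecaster cannot save by raising prices selectively.

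Let $\Lambda=\log\nu$ and fix $\delta\in(0,\frac14)$. Set

$$\alpha=\frac{(1-2\delta)\Lambda}{2B},\quad k=\Big\lceil\frac{4B}\alpha\Big\rceil,\quad \ell=\Big\lceil\Lambda\min\Big\{\Lambda,\frac{\sqrt T}B\Big\}\Big\rceil,\quad n=k\ell,\quad m=\lfloor\nu\rfloor.$$

The assumptions imply

$$\alpha\to0,\qquad k\alpha^2\sim2(1-2\delta)\Lambda,\qquad k\alpha^2/\ell\to0,\qquad n/B^2\to\infty,\qquad n=o(T).$$

Form $\lfloor T/n\rfloor$ disjoint batches of rounds, each arranged in $k$ rows of $\ell$ rounds. For each batch draw $m$ independent groups $G_1,\dots,G_m$. A group contains one round from each row, chosen uniformly and independently. Eventually this uses at most $\nu T/n\le N$ groups in all.

Fix a batch and define

$$Z_j=\sum_{t\in G_j}\xi_t,\qquad w_j=\prod_{t\in G_j}(1+2\alpha\xi_t),\qquad \tilde w_j=w_j\,\mathbf 1\{|Z_j-k\alpha/2|\le\delta k\alpha/2\}.$$

Under the probability measure with density $w_j$, the variable $Z_j$ has mean $k\alpha/2$ and variance at most $k/4$. Chebyshev's inequality gives

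$$\mathbb E\tilde w_j\ge1-\frac1{\delta^2k\alpha^2}=1-o(1).$$

Whenever $\tilde w_j>0$,

$$\log w_j=\frac k2\log(1-\alpha^2)+Z_j\log\frac{1+\alpha}{1-\alpha}\le(\tfrac12+\delta+o(1))k\alpha^2=(1-4\delta^2+o(1))\Lambda.\tag{6}$$

On the same event, solvency forces $\sum_{t\in G_j}\lambda_t\ge Z_j-B\ge(1-2\delta)B$. Let $\lambda\in\mathbb R^n$ collect the markups in the batch, and let $V=\frac1m\sum_j\tilde w_j\mathbf 1_{G_j}\in\mathbb R^n$. Then

$$\mathbb E\langle V,\lambda\rangle\ge(1-2\delta-o(1))B.$$

Next we bound $\mathbb E\|V\|^2$. By (6) and $\ell\le\Lambda^2+1$, the terms that pair a group with itself contribute at most $ke^{-(4\delta^2-o(1))\Lambda}=o(k/\ell)$.

For distinct groups, the overlap $O=|G_1\cap G_2|$ is $\mathrm{Binomial}(k,1/\ell)$, and $\mathbb E[w_1w_2\mid G_1,G_2]=(1+\alpha^2)^O$. These terms therefore contribute at most

$$\mathbb E\big[O\cdot(1+\alpha^2)^O\big]=\frac k\ell(1+\alpha^2)\Big(1+\frac{\alpha^2}\ell\Big)^{k-1}=(1+o(1))\frac k\ell.$$

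By Cauchy–Schwarz and $B/k\sim\alpha/4$,

$$\mathbb E\|\lambda\|^2\ge(1-2\delta-o(1))^2\,\frac{B^2\ell}k=\big((1-2\delta)^4-o(1)\big)\frac{n\Lambda^2}{64B^2}.$$

Sum over the batches, apply (3), and let $\delta\to0$. ∎

## Appendix C: Additional Proofs

**Proof of Lemma 1.** Since $a\le0\le a'$ and $a'\ge a+1$, we have $p_{\rm lo}\le p_{\rm hi}$. Every $p$ between them satisfies $[p-1,p]\subset I$, which proves the first claim. The zero in the last branch exists by continuity.

Put $\sigma=4(p-q(p))$. Then $2[(p-z)^2-(q(p)-z)^2]=\sigma(p-z)-\sigma^2/8$. For $\beta=1$ we must show that

$$\Delta(z):=F(p-z)-F(0)+\rho-\sigma(p-z)+\sigma^2/8\ge0\qquad(z=0,1).$$

Note that $\Delta(1)-\Delta(0)=g(p)$. There are three cases.

- If $g(p)=0$, then $\sigma=s(p-1)$ and $\Delta(0)=\Delta(1)$. The inequality $\Delta(1)\ge0$ is (B2) with $x=p-1$ and $u=1-p$.
- If $p=p_{\rm lo}$ and $g(p)>0$, then $s(p-1)<4$. By (B1), $p\ne a+1$, so $p=0$. Hence $\Delta(1)>\Delta(0)=\rho+\sigma^2/8\ge0$.
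- If $p=p_{\rm hi}$ and $g(p)<0$, then $s(p-1)>-4$. By (B1), $p\ne a'$, so $p=1$. Hence $\Delta(0)>\Delta(1)=\rho+\sigma^2/8\ge0$.

For general $\beta$, multiply the inequality by $\beta$. Concavity gives $\beta[F(p-z)-F(0)]\le F(\beta(p-z))-F(0)$, and $\beta\rho\le\rho$. ∎

**Proof of Proposition 1.** Draw independent fair bits $y_t$ in advance, and set $\mu_t^*=y_t$ and $b_t=1-2y_t$. The purchased ticket always pays zero. Given the past and the current prices, the forecaster's expected gain is $(p_t^++p_t^-)/2=\frac12+c_t\ge\frac12$.

The strong law for bounded martingale differences gives $\limsup L_T/T\le-\frac12$ almost surely. By Fubini's theorem, the same holds for some fixed bit sequence. ∎

**Proof of Corollary 1.** Run the forecaster of Theorem 2(a) with $B=0$ and the barrier of Lemma 5(ii). Solvency and (5) hold as before. Summing Lemma 1 gives

$$2R_T\le\sum_j\log(1+W_T^j/\epsilon)\le N\log(1+100T).$$

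When $\hat c_t=0$, the half-width $c_t$ is the average of the two markups. Let $\lambda_t=p_t-\hat p_t$ be the markup on the purchased ticket. We claim that $c_t\le4\lambda_t/\delta$. This is immediate if $J_t$ is empty. If $p_t=1$, it follows from $\lambda_t\ge\delta$ and $c_t\le\frac12$.

Otherwise (5) gives $\lambda_t=s(p_t-1)/4$. Each summand of $s$ has the form $\chi(x)=\log(1+1/(x+\epsilon))$ with $x\ge0$, and its arguments at the two prices differ by at most 1. The function $\chi$ is decreasing and satisfies $\chi(x)\le12\chi(x+1)$: the ratio is at most 2 for $x\ge1$, and at most $\chi(0)/\chi(2)<12$ for $x\le1$. By (5), the other markup is at most $12\lambda_t$. Since $\delta\le\frac12$, the claim follows.

Finally, $\lambda_t^2\le2(p_t-p_t^*)^2+2(\hat p_t-p_t^*)^2$. Together with (2), this gives

$$\mathbb E\sum_t|b_t|\lambda_t^2\le4\,\mathbb E\sum_t|b_t|(\hat\mu_t-\mu_t^*)^2+2\,\mathbb ER_T.$$

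Multiply by $16/\delta^2$. ∎

**Proof of Theorem 3(a).** We use the 2-mixability of squared loss (Vovk, 2001). It states that, for a probability vector $\omega$ and predictions $q_i\in[0,1]$, the number

$$q=\frac12+\frac14\log\frac{\sum_i\omega_ie^{-2(1-q_i)^2}}{\sum_i\omega_ie^{-2q_i^2}}$$

lies in $[0,1]$ and satisfies $\sum_i\omega_ie^{-2(q_i-z)^2}\le e^{-2(q-z)^2}$ for $z\in\{0,1\}$. By Jensen's inequality, for every $\beta\in[0,1]$,

$$\sum_i\omega_ie^{-2\beta(q_i-z)^2}\le e^{-2\beta(q-z)^2}.\tag{7}$$

For each ticket, define $N+1$ experts as functions of the candidate price $p$:

$$q_0(p)=\hat p,\qquad q_j(p)=\max\{0,\ p-\eta\,\mathbf 1\{j\in J_t\}\}.$$

Start from uniform weights. After each round, multiply $\omega_i$ by $e^{-2|b_t|(q_i(p_t)-z_t)^2}$, using the experts for the purchased ticket, and renormalize. Multiplying (7) over rounds shows that the aggregate's stake-weighted loss exceeds each expert's by at most $\frac12\log(N+1)$.

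The aggregate $q(p)$ is continuous in $p$. Use it as the target in Algorithm 1, with the barrier from Theorem 2(a) for $B=0$ and $\gamma=\sqrt{N/T}$. When $J_t$ is empty, post a fixed point $p=q(p)$. As in Theorem 2(a), the forecaster is $0$-solvent and its regret against the aggregate is at most $C_\gamma$. Its regret against every expert, at every time $t\le T$, is therefore at most

$$C=C_\gamma+\tfrac12\log(N+1)=O(N\log(2T/N)).$$

Expert 0 gives the bound on $R_T$. For expert $j$, clipping at zero only lowers the expert's loss, so

$$C\ge\sum_{i\le t:\ j\in J_i}|b_i|\big(2\eta(p_i-z_i)-\eta^2\big)\ge-2\eta L_t^j-\eta^2T.$$

Taking $\eta=\sqrt{C/T}$ gives $L_t^j\ge-\sqrt{CT}$. ∎

**Proof of Theorem 3(b).** Use the coin instance. Let $d=\lceil2\log_2T\rceil$, $m=\lfloor(N-1)/(3d)\rfloor\ge1$ and $n=\lfloor T/m\rfloor$. Form $m$ disjoint blocks of $n$ consecutive rounds, and let one group contain all the blocks.

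Give each block $3d$ further groups, indexed by $(i,a)$ with $i\le d$ and $a\in\{-1,0,1\}$. Within a block, define $X\in\mathbb R^d$ by letting $X_i$ be the forecaster's profit on group $(i,1)$ minus its profit on group $(i,-1)$.

Before each round, the $2^d$ subset sums of $X$ lie in an interval of length at most $dT$. Two of them differ by at most $dT/(2^d-1)\le\frac18$. So there is a nonzero $v\in\{-1,0,1\}^d$ with $|\langle v,X\rangle|\le\frac18$. Place the next agent in the groups $(i,v_i)$ for $i\le d$.

With $\zeta=p_t-y_t$, the vector $X$ changes by $\zeta v$, so $\|X\|^2$ changes by at least $\zeta^2-|\zeta|/4$. This quantity always lies in $[-\frac1{64},1]$. It is at least $\frac18$ when $|\zeta|\ge\frac12$, an event of conditional probability at least $\frac12$.

Let $S$ be the sum of these quantities over the block. Then $S\le n$ and $\mathbb ES\ge n/20$. At the end of the block,

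$$\|X\|\ge\sqrt{\max\{S,0\}}\ge S/\sqrt n,$$

so $\mathbb E\|X\|\ge\sqrt n/20$.

For each $i$, the three groups $(i,a)$ partition the block, and solvency makes each of their profits nonnegative. The block's total profit is therefore at least $\max_i|X_i|\ge\|X\|/\sqrt d$. The expected profit on the group containing all blocks is at least

$$\frac m{20}\sqrt{\frac nd}=\Omega\Big(\frac{\sqrt{NT}}{\log T}\Big).$$

This proves the claim. ∎
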